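# When every merge is right: final objects in the search space of DFA inference

Claude

*Autonomous unpublished manuscript*

**Keywords:** Grammatical inference, DFA, State merging, Search space, Teaching

**Abstract.** We determine which regular languages have a sample on which every state merging algorithm returns the minimal DFA. They are those whose minimal DFA can be ordered so that any two states with the same label are separated by a letter that moves both downwards. A refinement of this criterion gives, for every regular language, the exact number of levels next to the leaves that the algorithms must avoid for such a sample to exist. The criterion is decidable in polynomial time over two letters and is NP-complete over three. Over two letters and with $n$ states, the worst-case size of the smallest such sample is $3^{n/2}$, up to a polynomial factor.

## 1. Introduction

A standard way to learn a deterministic finite automaton (DFA) from labelled strings is to arrange them in a tree and merge states for as long as the labels allow. Algorithms such as RPNI [1] and EDSM [2] differ in how they choose the next merge. The choice matters because a wrong merge is never undone.

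The search space of these algorithms was described by Dupont et al. [3]. Vilar [4] recasts it, for a sample $S$, as a category $\mathbf{Merge}(S)$, and singles out the subcategory $\mathbf{SM}(S)$ of the automata that arise from correct merges. He shows that $\mathbf{SM}(S)$ has a final object, which for a rich enough sample is the minimal automaton of the target. Convergence is then proved by keeping the algorithm inside $\mathbf{SM}(S)$. In particular, for every fixed order of the merges there is a sample on which the algorithm succeeds.

We ask whether the sample can do this work alone. For which languages is there a sample such that the minimal automaton is final in the whole of $\mathbf{Merge}(S)$? On such a sample, which we call *safe*, all merging algorithms succeed.

### 1.1. An example of a safe sample

Take the strings over $\{a,b\}$ whose number of $a$'s is a multiple of three, and the following ten labelled strings:

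```
λ+ --a--> a- --a--> aa- --a--> aaa+
|         |         |
b         b         b
v         v         v
b+        ab-       aab- --a--> aaba+
          |
          a
          v
          aba- --a--> abaa+
```

The strings with remainder 0 are accepted and the others are rejected. Each string with remainder 1 has a rejecting $a$-successor, and each string with remainder 2 has an accepting one. So strings with different remainders can never be merged. Strings with the same remainder always can, and every algorithm ends at the minimal automaton.

This language is used in [4, Section 5.4] to argue that $\mathbf{Merge}(S)$ is larger than $\mathbf{SM}(S)$, by merging the longest strings with remainders 1 and 2. That merge is possible in many samples, which suffices to defeat identification in the limit. The example shows that, contrary to the statement made there, it is not possible in all of them.

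### 1.2. Why look at the leaves?

A leaf carries only a label, so it can be merged with any state that has the same label. A state just above the leaves carries little more. Adding strings protects these states but creates new leaves, and it is not clear that the process can stop. For the three-state language $\{a,b\}^*ab$ we will see that it cannot.

This suggests a quantitative version of the question. Suppose that an algorithm only chooses states from which at least $r$ letters can be read, and is otherwise arbitrary. We call the least $r$ for which some sample makes all these algorithms succeed the *margin* of the language. Safe samples correspond to margin zero.

### 1.3. The relationship with earlier work

De la Higuera et al. [5] study the order of the merges for algorithms that grow a set of consolidated states from the root, now called red–blue algorithms. The closest results to ours are those of García et al. [6,7], who show that within this scheme polynomial characteristic samples can be made independent of the order. The algorithms of [4] may merge any two states, and our results show that this changes the answer: a common sample may fail to exist, or be necessarily exponential. Order-independent convergence is also known for nondeterministic merging [8], where the output need not be the minimal DFA.

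An upper bound for the margin is implicit in the method of Trakhtenbrot and Barzdin [9]: it is enough to look as far ahead as is needed to distinguish all the states. We find the exact value, which can be $0$ when that bound is $n-2$.

Safe samples are analogous to teaching sets [10], with merging algorithms in place of all consistent learners. Our construction of them adapts the harmonized state identifiers of conformance testing [11]. The new requirement is that the states visited by the identifiers must be identified too. We also use the notion of apartness [12], and we have to deal with the known fact that states can be incompatible without being apart (see [13]). Our reductions encode clauses as cycles to be broken, as in the proof that polygraph acyclicity is NP-complete [14].

### 1.4. Objective of the paper

We characterize the margin of every regular language by an ordering property of its minimal automaton (Theorem 4). This tells us when the sampling functor of [4] can have a left adjoint and when the samples needed by data-independent algorithms can be bounded (Corollaries 5 and 6). We then classify the complexity of the criterion for every alphabet size (Theorems 8 to 10) and bound the size of safe samples (Theorem 11).

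## 2. Basic concepts

This section fixes the notation and restates what we need from [4] in terms of congruences.

### 2.1. Automata and samples

Let $\Sigma$ be an alphabet with $k\ge1$ letters, let $\lambda$ be the empty string, and let $L:\Sigma^*\to\{0,1\}$ be a regular language. Its minimal complete automaton is $\mathtt{Min}(L)=(Q,\Sigma,\delta,q_0,F)$, and $n=|Q|$. We call $F(q)\in\{0,1\}$ the *label* of $q$. We write $q\cdot w$ for the state reached from $q$ by $w$, and $[w]$ for $q_0\cdot w$.

Two states are *$r$-equivalent*, written $p\equiv_r q$, if $F(p\cdot x)=F(q\cdot x)$ whenever $|x|\le r$. Let $\rho(L)$ be the least $r$ for which $\equiv_r$ is equality. For $n\ge2$ we have $\rho(L)\le n-2$ [15].

A *sample* $S$ is a finite nonempty set $X$ of strings, labelled according to $L$. Its *prefix tree acceptor* (PTA) has as states the set $\hat X$ of prefixes of those strings. There is a transition from $u$ to $ua$ when $ua\in\hat X$, and only the states in $X$ are labelled.

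### 2.2. The search space

A *congruence* is an equivalence relation $\theta$ on $\hat X$ such that $u\,\theta\,v$ implies $ua\,\theta\,va$ whenever $ua,va\in\hat X$. It is *consistent* if it relates no two strings of $X$ with different labels. We identify a consistent congruence with the partial automaton $\mathrm{PTA}/\theta$.

The *direct merge* of two states of $\mathrm{PTA}/\theta$ is the least congruence that contains $\theta$ and joins them. It is *possible* if it is consistent. A *run* starts from the PTA, performs possible direct merges of distinct states until none remains, and returns the last automaton. The runs are the executions of Algorithm 1 of [4] for the different choices of its function `chooseMerge`.

The category $\mathbf{Merge}(S)$ is the set of consistent congruences ordered by inclusion. The outputs of the runs are its maximal elements. The merges of [4] may also add transitions and labels that do not come from the sample. We omit those throughout, since the algorithm never creates them.

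Let $\nu$ be the consistent congruence defined by $[u]=[v]$. A merge of $u$ and $v$ is *wrong* if $[u]\ne[v]$. After a wrong merge, no run can return an automaton that recognizes $L$.

### 2.3. Safe samples

A state of a partial automaton has *height at least $r$* if some string of length $r$ can be read from it. An *$r$-run* is defined like a run, except that it only chooses pairs of states of height at least $r$ in the current automaton, and stops when no such pair can be merged.

A sample is *$r$-safe* if every $r$-run returns $\mathtt{Min}(L)$, up to isomorphism. It is *safe* if it is $0$-safe. Since $\mathbf{Merge}(S)$ is finite, $S$ is safe exactly when $\mathtt{Min}(L)$ is a final object of $\mathbf{Merge}(S)$. The *margin* $\mu(L)$ is the least $r$ for which $L$ has an $r$-safe sample.

In contrast with characteristic samples, we do not require the property to survive the addition of arbitrary strings.

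## 3. Merges

In this section we fix a sample and an integer $r\ge0$, and we study which merges are available. The states of the PTA with height at least $r$ form the prefix-closed set

$$T=\{u\in\hat X\mid ux\in\hat X\text{ for some }x\text{ with }|x|=r\}.$$

Merging can increase heights. The first lemma shows that it is nevertheless enough to consider $T$.

**Lemma 1.** *In every automaton of an $r$-run, the states of height at least $r$ are the classes that meet $T$.*

**Proof.** A class that meets $T$ has height at least $r$. If $T$ is empty, no merge is made and the converse is clear. Otherwise, by induction along the run, we may assume that the current congruence $\theta$ is the least one containing some set $R\subseteq T\times T$.

Take the quotient of the tree $T$ by the restriction of $\theta$, and call its states *old*. Complete it by attaching a fresh copy of the infinite tree $\Sigma^*$ at each missing transition. Reaching the same state of this automaton is a congruence on $\hat X$ that contains $R$, so it contains $\theta$. Let $d(u)$ be the distance from the old states to the state reached by $u$. Then $d$ is constant on the classes of $\theta$. Every $u\in\hat X$ is a string of $T$ followed by at most $r$ letters, so $d(u)\le r$.

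We claim that if $u\in\hat X$ reaches an old state, then $u$ is $\theta$-related to the strings of $T$ in that state. This holds for $\lambda$. If $ua$ reaches an old state, so does $u$, and the transition used comes from some $t,ta\in T$. By induction $u\,\theta\,t$, and hence $ua\,\theta\,ta$.

A class that does not meet $T$ therefore has $d\ge1$. From there on, each transition increases $d$ by one. As $d$ never exceeds $r$, no string of length $r$ can be read from that class. □

Next we describe what can prevent the first merge of a run.

**Lemma 2.** *Let $u,v\in\hat X$ be distinct, with $|u|\le|v|$, and suppose that their direct merge in the PTA is not possible.*

1. *If $u$ is not a prefix of $v$, there is an $x$ such that $ux$ and $vx$ are in $X$ and have different labels.*
2. *If $v=uw$, there are $0\le i<j$ and $x$ such that $uw^ix$ and $uw^jx$ are in $X$ and have different labels.*

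**Proof.** In the first case, add to the equality on $\Sigma^*$ all the pairs $(ux,vx)$ and $(vx,ux)$. This is an equivalence because $u\Sigma^*$ and $v\Sigma^*$ are disjoint. In the second case, add all the pairs $(uw^ix,uw^jx)$ with $i,j\ge0$. This is also an equivalence: two strings of $u\Sigma^*$ are related when they leave the same suffix after removing $u$ and then as many copies of $w$ as possible.

Both relations are preserved by appending a letter. Their restrictions to $\hat X$ are thus congruences that contain the direct merge, so they are not consistent. □

In the second case, the conflict need not involve a common continuation of $u$ and $v$. We avoid this difficulty by choosing the strings well. Call $u\in T$ *last* if there is no nonempty $w$ with $uw\in T$ and $[uw]=[u]$.

**Lemma 3.** *Let $u$ and $v$ be last strings such that $[u]\ne[v]$ and $[u]\equiv_r[v]$. If their direct merge in the PTA is not possible, there is a letter $a$ such that $ua,va\in T$ and $[ua]\ne[va]$.*

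**Proof.** Assume $|u|\le|v|$. Suppose first that there are strings $ux,vx\in X$ with different labels. Then $|x|>r$, because $[u]\equiv_r[v]$, and the first letter of $x$ has the required properties.

Otherwise, Lemma 2 gives $v=uw$ and strings $uw^ix,uw^jx\in X$ with different labels, where $i<j$ and $j\ge2$. The label changes between two consecutive exponents, so there is an $l\le j-1$ with

$$L(uw^lx)\ne L(vw^lx).\tag{1}$$

In particular $|w^lx|>r$. Let $a$ be the first letter of $w$. The string $ua$ is a prefix of $v$, so it is in $T$. The string $vw^{j-1}x\in X$ begins with $va$, and $|w^{j-1}x|>r$, so $va\in T$.

Suppose that $[ua]=[va]$. Then $[v]=[uw]=[vw]$, so (1) forces $l=0$ and hence $|x|>r$. Since $vw^{j-1}x\in X$ and $j\ge2$, we get $vw\in T$. This contradicts the fact that $v$ is last. □

## 4. Safe samples and learning

We now translate safety into a property of the minimal automaton.

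### 4.1. Separating orders

Given a linear order on $Q$, a letter $a$ *descends* at $q$ if $q\cdot a<q$. The order is *$r$-separating* if for all distinct $p\equiv_r q$ there is a letter $a$ such that

$$p\cdot a<p,\qquad q\cdot a<q,\qquad p\cdot a\ne q\cdot a.\tag{2}$$

It is often easier to give the letters than the order. An *$r$-selection* is a family of sets $A_q\subseteq\Sigma$ such that:

- the *selected* transitions $q\to q\cdot a$, with $a\in A_q$, form an acyclic graph;
- for all distinct $p\equiv_r q$ there is an $a\in A_p\cap A_q$ with $p\cdot a\ne q\cdot a$.

The descending letters of an $r$-separating order form an $r$-selection. Conversely, sorting the graph of an $r$-selection topologically gives an $r$-separating order in which all the selected letters descend.

An $r$-separating order is also $(r+1)$-separating. The definition applies to any complete DFA, and induction along the order shows that a DFA with such an order has no two equivalent states.

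### 4.2. The characterization

**Theorem 4.** *For a regular language $L$ and $r\ge0$, the following are equivalent:*

1. *$L$ has an $r$-safe sample.*
2. *Every sample of $L$ is contained in an $r$-safe sample.*
3. *$\mathtt{Min}(L)$ has an $r$-separating order.*

**Proof.** Statement 2 clearly implies statement 1.

*From 1 to 3.* Take an $r$-safe sample. No wrong merge of two strings of $T$ is possible in the PTA, since an $r$-run could begin with it. Every $r$-run returns $\mathtt{Min}(L)$, all of whose states have height at least $r$. By Lemma 1, each $q\in Q$ is then $[u]$ for some $u\in T$.

For $u\in T$, let $h(u)=\max\{|x|\mid ux\in T\}$. For each state $q$, choose $u_q\in T$ with $[u_q]=q$ and with $h(u_q)$ as small as possible. Proper extensions have smaller $h$, so $u_q$ is last. Order the states by increasing $h(u_q)$, breaking ties arbitrarily.

Let $p\equiv_r q$ be distinct. Lemma 3 gives a letter $a$ with $u_pa,u_qa\in T$ and $p\cdot a\ne q\cdot a$. Moreover,

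$$h(u_{p\cdot a})\le h(u_pa)<h(u_p),$$

and the same holds for $q$. So $a$ satisfies (2).

*From 3 to 2.* Take an $r$-selection and an order in which its letters descend. Let $D_q$ be the set of strings that can be read from $q$ along selected transitions. It is prefix-closed and its strings have length less than $n$.

Let $\sigma(q)$ be the first string that reaches $q$ in length-lexicographic order. Let $B$ be the set of prefixes of the given strings and of all the $\sigma(q)a$, for $q\in Q$ and $a\in\Sigma$. Define

$$T=\bigcup_{u\in B}uD_{[u]},\qquad X=T\,\Sigma^{\le r}.\tag{3}$$

Both sets are prefix-closed. If $ux\in X$ and $|x|=r$, then $u$ is a prefix of a string of $T$. So $T$ is indeed the set of states of height at least $r$ in the PTA of $X$. By construction,

$$u\in T\text{ and }a\in A_{[u]}\quad\text{imply}\quad ua\in T.\tag{4}$$

We claim that any $u,v\in T$ with $[u]\ne[v]$ are *apart*, meaning that there are $ux,vx\in X$ with different labels. We use induction on $[u]$ along the order. If $[u]\not\equiv_r[v]$, some $x$ of length at most $r$ works. Otherwise there is an $a\in A_{[u]}\cap A_{[v]}$ with $[ua]\ne[va]$. Both $ua$ and $va$ are in $T$ by (4), and $[ua]<[u]$. They are apart by induction, and hence so are $u$ and $v$.

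Now consider an $r$-run. By Lemma 1, each step merges the classes of two strings of $T$. No consistent congruence relates strings that are apart, so the current congruence always stays inside $\nu$. It follows that merging $u,v\in T$ is always possible when $[u]=[v]$. The last congruence therefore agrees with $\nu$ on $T$.

Since $B\subseteq T\subseteq X$, the classes that meet $T$ form a copy of $\mathtt{Min}(L)$ with all its transitions and labels. This copy contains the initial state, and every class is reachable, so there are no other classes. □

Thus $\mu(L)$ is the least $r$ for which $\mathtt{Min}(L)$ has an $r$-separating order. In particular, $\mu(L)\le\rho(L)$. When $\mu(L)=0$, repeated use of statement 2 gives a presentation of $L$ on which every merging algorithm is right at every step.

The criterion is easy to apply by hand.

- No letter descends at the least state, so that state is alone in its $\equiv_r$ class. A language with a safe sample therefore has exactly one accepting state or exactly one rejecting state.
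- This is not sufficient. For $\{a,b\}^*ab$, only $b$ sends the rejecting states $[\lambda]$ and $[a]$ to different states, and $b$ is a loop at $[\lambda]$. The margin is 1.
- For the strings whose number of $a$'s is a multiple of $n\ge3$, the order $0<n-1<n-2<\dots<1$ is $0$-separating. Here $\mu=0$ and $\rho=n-2$.
- For $\{a^m\}$, no letter descends at the sink, which is $r$-equivalent to the initial state when $r<m$. Here $\mu=m=n-2$, so every margin occurs.

### 4.3. The sampling functor

Let $\mathbf{Auto}(L)$ be the category of the complete, possibly infinite, deterministic automata that recognize $L$ [16]. The sampling functor $\mathbf S_{LS}:\mathbf{Auto}(L)\to\mathbf{Merge}(S)$ sends an automaton to the congruence that relates the strings of $\hat X$ that reach the same state in it.

Its image $\mathbf{SM}(S)$ consists of the congruences contained in $\nu$. Indeed, any such congruence is obtained by completing its quotient with infinite trees and labelling the states according to $L$. We can now say when there is an adjoint functor in the opposite direction.

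**Corollary 5.** *Let $S$ be a sample with $\mathrm{PTA}/\nu\simeq\mathtt{Min}(L)$. The following are equivalent: $S$ is safe; $\mathbf{SM}(S)=\mathbf{Merge}(S)$; the functor $\mathbf S_{LS}$ has a left adjoint. A sample with these properties exists if and only if $\mathtt{Min}(L)$ has a $0$-separating order.*

**Proof.** The first two conditions both say that every consistent congruence $\theta$ is contained in $\nu$. In that case, let $G(\theta)$ be the quotient of $\Sigma^*$ by the right congruence generated by $\theta$, labelled according to $L$. There is a morphism $G(\theta)\to\mathrm A$ exactly when $\theta\subseteq\mathbf S_{LS}(\mathrm A)$, and it is unique because $G(\theta)$ is reachable. So $G$ is a left adjoint.

Conversely, the unit of an adjunction gives $\theta\subseteq\mathbf S_{LS}(G(\theta))\subseteq\nu$ for every $\theta$. The last statement follows from Theorem 4. □

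### 4.4. Data-independent algorithms

A data-independent algorithm is given by an enumeration $P$ of the pairs of strings. At each step it uses the first pair that reaches two distinct states that can be merged. Every such algorithm identifies DFAs in the limit [4, Theorem 12]. The sample built in that proof depends on $P$, and we can tell exactly when its size can be bounded independently of $P$.

**Corollary 6.** *If $\mu(L)=0$, there is one sample on which all data-independent algorithms return $\mathtt{Min}(L)$. If $\mu(L)>0$, then for every $\ell$ there is a data-independent algorithm that returns $\mathtt{Min}(L)$ on no sample contained in $\Sigma^{\le\ell}$.*

**Proof.** For the first statement, take a safe sample. For the second, let $P$ begin with all the pairs $u,v\in\Sigma^{\le\ell}$ such that $[u]\ne[v]$. Suppose that the algorithm returns $\mathtt{Min}(L)$ on a sample contained in $\Sigma^{\le\ell}$. Then $\mathrm{PTA}/\nu\simeq\mathtt{Min}(L)$. The sample is not safe, so some consistent congruence is not contained in $\nu$, and some wrong merge is possible in the PTA. By the choice of $P$, the first merge of the algorithm is wrong, a contradiction. □

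## 5. The cost of safety

In this section we study how hard it is to decide whether $\mu(L)\le r$, given $\mathtt{Min}(L)$, and how large safe samples must be. The decision problem is in NP, since $\equiv_r$ can be computed and an order can be checked in polynomial time.

### 5.1. The polynomial cases

Let $k=2$. For each class of $\equiv_r$ with at least two states, choose a letter, its *pivot*. For a state $q$ in a class with pivot $c$, put $A_q=\Sigma$ if another state of the class has the same $c$-successor, and $A_q=\{c\}$ otherwise. Put $A_q=\emptyset$ if $q$ is alone in its class.

**Lemma 7.** *For $k=2$, an $r$-separating order exists if and only if the transitions selected in this way are acyclic for some choice of pivots. In that case they form an $r$-selection.*

**Proof.** Let $p\ne q$ be in a class with pivot $c$. If $p\cdot c=q\cdot c$, then the other letter is selected at both, and by minimality it sends them to different states. So the second condition of a selection always holds.

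Conversely, take an $r$-separating order and a class with at least two states. The sets of descending letters of its states intersect pairwise. As there are only two letters, these sets have a common element, which we take as the pivot. If two states of the class agree on the pivot, the other letter descends at both by (2). Hence every selected transition descends. □

**Theorem 8.** *Whether $\mu(L)\le r$ is decidable in polynomial time if $k=1$, and also if $k=2$ and $r$ is fixed.*

**Proof.** For $k=1$, distinct states with the same label have distinct successors. It suffices to test the acyclicity of the transitions that leave the states that are not alone in their class. For $k=2$, there are fewer than $2^{2^{r+1}}$ classes, so Lemma 7 requires a constant number of acyclicity tests. □

### 5.2. The case of three letters

The remaining cases are hard. We reduce from 3-SAT, which is NP-complete [17]. Consider a formula with $V$ variables and $m$ clauses of three literals each. Let $o_1,\dots,o_{3m}$ be the *occurrences* of literals, and let $o_j'$ be the occurrence that follows $o_j$ cyclically in its clause.

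**Theorem 9.** *For all fixed $k\ge3$ and $r\ge0$, deciding whether $\mu(L)\le r$ is NP-complete. Moreover, for every $\varepsilon>0$ it is NP-hard to distinguish $\mu(L)=0$ from $\mu(L)>n-n^\varepsilon$.*

**Proof.** We use letters $a,b,c$, and any further letters act as $a$. Number the variables from $r+1$ to $r+V$, and let $N=r+V+1$. The states are the numbers $0,\dots,N+3m$ and the occurrences. The initial state is $N+3m$, the state $0$ is a rejecting sink, and all other states accept. The transitions are:

| State | $a$ | $b$ | $c$ |
|---|---|---|---|
| $i$, for $1\le i\le N$ | $i-1$ | $i-1$ | $i-1$ |
| $N+j$, for $1\le j\le3m$ | $N+j-1$ | $o_j$ | $o_j$ |
| $o_j$, positive occurrence of variable $x$ | $x$ | $N+j$ | $o_j'$ |
| $o_j$, negative occurrence of variable $x$ | $x$ | $o_j'$ | $N+j$ |

Call the letter that leads from $o_j$ to $o_j'$ its *cycle letter*. Let $G_x$ consist of the state $x+1$ and the occurrences of the variable $x$. Two distinct accepting states have the same $a$-successor only if they lie in the same $G_x$. Both $b$ and $c$ are injective on each $G_x$.

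The automaton is minimal. All its states are reachable, and the number of $a$'s needed to reach $0$ distinguishes any two states that are not in the same $G_x$. Within $G_x$, an occurrence $o_j$ is the only state with a transition to $N+j$, and $N+j$ is distinguished from every other state.

Suppose that the formula has a satisfying assignment. Select $a,b,c$ at the states $1,\dots,N$, and $a$ at the states $N+j$. At the occurrences of $x$, select $\{a,b\}$ if $x$ is true and $\{a,c\}$ if it is false. Selected transitions from numbers lead to smaller numbers, and a cycle letter is selected exactly when its literal is false. Every clause has a true literal, so the selected graph is acyclic. Two accepting states are separated by $a$, or else lie in one $G_x$ and are separated by whichever of $b$ and $c$ was chosen for $x$. This is a $0$-selection, so $\mu(L)=0$.

Suppose now that there is an $r$-separating order. In each clause, choose the least occurrence. Its cycle letter does not descend. All occurrences are $r$-equivalent, since none can reach $0$ in $r$ steps. If a positive and a negative occurrence of the same variable were both chosen, no letter would satisfy (2): they agree on $a$, the letter $c$ does not descend at the first, and $b$ does not descend at the second. So the chosen literals can all be made true.

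Thus $\mu(L)=0$ if the formula is satisfiable, and $\mu(L)>r$ otherwise. Finally, $n=r+s$ with $s=V+6m+2$. Taking $r=s^{\lceil1/\varepsilon\rceil}$ keeps the reduction polynomial and gives $r\ge n-n^\varepsilon$. □

### 5.3. The margin over two letters

With two letters and unbounded $r$, the pivots of Lemma 7 can play the role of the variables.

**Theorem 10.** *For $k=2$, deciding whether $\mu(L)\le r$ is NP-complete when $r$ is part of the input.*

**Proof.** Number the variables from $1$ to $V$. Let $r=\max(V,3m+2)$ and $Z=0^{r+1}$. A *wire* that spells a binary word is a chain of fresh states with that sequence of labels, in which both letters lead to the next state. From its last state, both letters lead to the target of the wire.

The occurrences are rejecting states, and $o_1$ is initial. Let $o_j$ be an occurrence of the variable $x$. Its cycle letter is $b$ if it is positive and $a$ if it is negative.

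- The cycle letter leads into a *cycle wire* that spells $0^{x-1}1Z$ and has target $o_j'$.
- The other letter leads into an *exit wire* that spells $0^{x-1}1Z\,1Z\,1^{j+1}Z\,1$ and has target $o_{j+1}$, where $o_{3m+1}=o_1$. The state just before the block $1^{j+1}$ is *marked*.

The automaton is strongly connected and has the following properties.

(a) *Distinct states with the same label have distinct successors under each letter.* Only the occurrences have more than one predecessor, and each has one accepting and one rejecting predecessor.

(b) *Two occurrences are $r$-equivalent exactly when they have the same variable.* From an occurrence of $x$, every string of length $r$ meets a single accepting state, after $x$ steps.

(c) *Each marked state is alone in its class.* The labels $01^{j+1}0$ are met in $j+2\le r$ steps from the $j$th marked state, and from no other state.

(d) *No state of a cycle wire is alone in its class.* The $r+1$ labels met from it in $r$ steps do not depend on the letters read, and include at most one $1$. Every such word is a factor of $Z1Z$, so it is also met from a state of an exit wire.

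The automaton is minimal. If $p\ne q$ were equivalent, (a) would give $p\cdot w\ne q\cdot w$ for every $w$. Choosing $w$ so that $p\cdot w$ is marked contradicts (c).

Given a satisfying assignment, select $a$ at the occurrences of true variables and $b$ at those of false variables. Select both letters at the unmarked wire states and none at the marked ones. A selected cycle cannot cross an exit wire, so it would go around a clause with three false literals. There is thus no such cycle. Distinct $r$-equivalent states are unmarked by (c), share a selected letter by (b), and are separated by it by (a). This is an $r$-selection.

Conversely, take an $r$-separating order. By (d), every state of a cycle wire is greater than its successor. The least state on the cycle of a clause is therefore an occurrence, and its cycle letter does not descend. Two such occurrences cannot be complementary, because by (b) they would be $r$-equivalent, and they would have no common descending letter. Making them all true satisfies the formula. □

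### 5.4. The size of safe samples

For $\mu(L)=0$, let $s(L)$ be the least number of strings in a safe sample.

**Theorem 11.** *Among the languages of margin zero with $n$ states:*

1. *For $k=2$, all satisfy $s(L)\le n(2n+1)3^{n/2}$, and for every even $n\ge4$ one has $s(L)\ge3^{n/2-1}$.*
2. *For $k\ge3$, all satisfy $s(L)\le(kn+1)k^n$, and for every $n>k$ one has $s(L)\ge(k-1)^{n-k}$.*

**Proof.** For the upper bounds, use (3) with $r=0$ and $B=\{\lambda\}\cup\{\sigma(q)a\mid q\in Q,\ a\in\Sigma\}$. The sample has at most $(kn+1)\max_q|D_q|$ strings, and $|D_q|\le k^n$.

For $k=2$, use the selection of Lemma 7. There are at most two classes and one is a singleton, so there is at most one pivot, say $a$. Group the states of its class by their $a$-successor. A maximal selected path from $q$ has a choice only at the states of the groups $G$ with $|G|\ge2$. It visits no state twice, so it leaves at most one member of each group by $a$. The path is determined by naming that member, if any, for each such group. The number of maximal paths is therefore at most

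$$\prod_{|G|\ge2}(|G|+1)\le\prod_{|G|\ge2}3^{|G|/2}\le3^{n/2}.$$

Each has at most $n$ prefixes, so $|D_q|\le n3^{n/2}$.

For the lower bounds, note that $T=\hat X$ when $r=0$. In a safe sample every state has a last string, and Lemma 3 applies to the last strings of any two distinct accepting states.

For $k=2$, take a rejecting sink $e$ and accepting states $y_0,\dots,y_m,z_1,\dots,z_m$, with $y_m$ initial. For $1\le i\le m$, let

$$y_0\cdot a=e,\qquad y_0\cdot b=y_0,\qquad y_i\cdot a=z_i\cdot a=z_i\cdot b=y_{i-1},\qquad y_i\cdot b=z_i.$$

The order $e<y_0<z_1<y_1<\dots<z_m<y_m$ is $0$-separating: use $b$ for the pairs $y_i,z_i$ and $a$ for all the others. So the automaton is minimal, has $n=2m+2$ states and has margin zero.

Take a safe sample and $u\in\hat X$ with $[u]\in\{y_i,z_i\}$, where $i\ge1$. The string $u$ is last, since its state lies on no cycle. A last string of $y_0$ has no $b$-successor in $\hat X$, so applying Lemma 3 to it and $u$ gives $ua\in\hat X$. The states $y_i$ and $z_i$ agree on $a$, so applying Lemma 3 to $u$ and a last string of the other one gives $ub\in\hat X$. Hence $\hat X$ contains $\{a,ba,bb\}^m$. None of these $3^m$ strings is a prefix of another, so $|X|\ge3^m$.

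For $k\ge3$, name the letters $a,b_1,\dots,b_{k-1}$. Take a rejecting sink $z_0$ and accepting states $z_1,\dots,z_{k-1},y_1,\dots,y_m$, with $y_m$ initial, and write $y_0=z_{k-1}$. For $i,j\ge1$, let

$$z_i\cdot a=z_{i-1},\qquad z_i\cdot b_i=z_0,\qquad y_j\cdot b_i=y_{j-1}.$$

All other transitions are loops. The order $z_0<\dots<z_{k-1}<y_1<\dots<y_m$ is $0$-separating: use $a$ for two $z$'s, $b_1$ for two $y$'s, and $b_i$ for $z_i$ and $y_j$. So the automaton is minimal, has $n=k+m$ states and has margin zero.

Take a safe sample and $i,j\ge1$. A last string of $z_i$ can only be continued in $\hat X$ by $a$ or $b_i$, and a last string $u$ of $y_j$ cannot be continued by $a$. Lemma 3 then gives $ub_i\in\hat X$ for every $i$. Every string of $\hat X$ that reaches $y_j$ extends to a last one, so by induction it lies above at least $(k-1)^j$ leaves. All leaves belong to $X$, so $|X|\ge(k-1)^m$. □

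## 6. Conclusions

Whether a sample can make the choice of merges irrelevant depends on a simple property of the target: its states must be distinguishable, through common letters, along an acyclic set of transitions. When this holds, the search space can be made to coincide with its correct part. When it fails, the same criterion says how far from the leaves an algorithm must stay. The results also show what the red–blue restriction provides. Without it, order-independent samples can fail to exist for three states, can be necessarily exponential, and have an NP-complete existence problem.

Some questions remain. For $k\ge3$ we have only located the base of the exponential in Theorem 11 between $k-1$ and $k$. We do not know how the size of the smallest $r$-safe sample varies as $r$ grows beyond the margin. Finally, our proofs use the fact that negative strings are part of the PTA, so the search space of [3], where they are only constraints, needs a separate analysis.
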